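\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\mix}{\mathrm{mix}}

\title{\bf False Discovery Rate Control Under Stationarity Alone:
Oracle Power And The Exact Cost In Null Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal methods for structured multiple testing owe their finite-sample
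guarantees to exchangeability, which serial dependence destroys. We show that
stationarity can take its place. Suppose that $m$ test observations immediately
follow $n$ labeled null observations. The signals are fixed or independent of
the noise, and it is known whether they shift the noise or replace it. We
construct a procedure that controls the false discovery rate (FDR) at level
$\alpha$ in finite samples for \emph{every} stationary noise process, with no
mixing, Markov or moment condition. If $n/m\to\kappa\ge(1-\alpha)/\alpha$ and
the signal pattern has a limit law of positive density, the procedure
asymptotically attains the power of the oracle rule based on the local index of
significance, which knows the laws of both signal and noise. We prove this for
shifts with an exponential moment under noise that is strongly mixing at any
logarithmic rate, and for pure replacement alternatives under independent
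noise. The amount of null data is sharp: for every $\kappa>0$, the largest
fraction of the oracle power that a valid procedure can guarantee over these
problems is exactly $\min\{1,\alpha(1+\kappa)\}$. A simpler procedure, also
valid for all stationary noise, treats sparse signals.
\end{abstract}

\section{Introduction}\label{sec:intro}

A record collected over time usually carries two kinds of dependence. Signals
arrive in episodes, so the neighbors of an observation help to decide whether
it is a signal. The background noise is also correlated, so it can produce
episodes of its own. A false discovery rate (FDR) analysis \citep{BH95} should
exploit the first kind of dependence without being misled by the second. This
section reviews the available guarantees, explains what goes wrong under
stationary noise, and summarizes our results.

\subsection{Exchangeability and its substitutes in FDR analysis}

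\citet{SC09} showed that in a hidden Markov model (HMM) the optimal rule
thresholds the local index of significance (LIS), the posterior probability of
the null given the whole sequence. Its error control requires a correct model.
Conformal methods \citep{Bates23,MR22,Marandon24} replace the model by labeled
null data. The PLIS procedure of \citet{ZS23}, which is our starting point,
joins these two approaches. It ranks hypotheses with a working model and
controls the FDR in finite samples for any pattern of signals. The null
observations must be exchangeable, and later developments
\citep{ZS25,SSZ26} retain a pairwise form of this assumption.
\citet[Section E.5]{ZS23} simulate autoregressive noise, which violates it,
and leave the theory for that case open.

Other guarantees under dependence need information that is rarely at hand.
\citet{BY01} and \citet{NF25} start from valid $p$-values, and the latter also
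need a dependency graph. \citet{Zhang26} bounds the FDR of mirror thresholds by
the nominal level plus an unknown distance from sign symmetry. The results of
\citet{Wu08} and \citet{Zheng26} are asymptotic. Coverage bounds for conformal
prediction in time series contain mixing or related coefficients
\citep{Oliveira24,BP25,Zhai26}. We ask whether the nominal FDR level can be
guaranteed when nothing but stationarity is known about the noise, and what
such a guarantee costs.

\subsection{Stationary noise and asymmetric rules}\label{subsec:obstacles}

There are two obstacles. First, the labeled data need not resemble the noise in
the test period. Let $Z_t=(t+T)\bmod N$, with $T$ uniform on $\{1,\dots,N\}$.
This process is stationary, but for large $N$ the observed stretch is
increasing with probability close to one. Every test value then exceeds every
labeled value. One-sided versions of the conformal Benjamini--Hochberg (BH)
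procedure and of PLIS reject everything once $m,n\ge1/\alpha$. Their worst-case
FDR is therefore one, however many labeled points are available.

Second, an asymmetric rule decides on a site by looking at its neighbors. The
error at a null site depends on which neighbors are signals and on how the
remaining neighbors are correlated with the site. Replacing one observation by
a null draw does not reproduce that correlation. Running the rule on the
labeled data does not reproduce the signals.

\subsection{A preview of the method and results}

We propose the gated linear programming (GLP) procedure. It has three steps:
\begin{enumerate}
\item scanning the labeled data for drift and periodicity, and abstaining if
either is found;
\item finding all decompositions of the test data into a signal pattern and an
unrelated noise pattern that resembles the labeled data;
\item rejecting a set whose false discovery proportion is small under every
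such decomposition.
\end{enumerate}
The scan cannot guarantee that the test period will be regular. However, each
irregularity can mislead the procedure at only about $m$ positions of the test
window, and it then forces abstention at about $n$ positions. By stationarity,
the error saved at the latter positions pays for the error made at the former
when $\alpha n\ge(1-\alpha)m$.

We obtain three main results. First, GLP controls the FDR in finite samples for
every stationary noise process and every fixed signal pattern
(Theorem~\ref{thm:fdr}). To our knowledge, no earlier procedure with nontrivial
power has such a guarantee when the null distribution is unknown. Second, if
$n/m\to\kappa\ge(1-\alpha)/\alpha$, GLP attains the power of the oracle LIS rule
without a model for the signals or the noise (Theorem~\ref{thm:power}). This
result is asymptotic. It requires signals of positive density, a mild mixing
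condition and an identifiability condition, none of which is needed for
validity. Third, over these problems the best guaranteed fraction of the oracle
power is exactly $\min\{1,\alpha(1+\kappa)\}$ (Theorem~\ref{thm:lower} and
Corollary~\ref{cor:minimax}). In this sense, at $\alpha=0.05$, nineteen labeled
points per test point are necessary and sufficient.

\subsection{Organization}

Section~\ref{sec:main} presents the model, the procedure and the main theory.
Section~\ref{sec:further} treats sparse signals and other sampling designs, and
discusses the ideas on which we build. All theorems are proved in the
Supplementary Material. The paper contains no numerical study.

\section{Structured Multiple Testing: Exact Inference with Stationary Noise}
\label{sec:main}

We describe the model in Section~\ref{subsec:model} and the goals in
Section~\ref{subsec:goals}. Sections~\ref{subsec:method} and
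\ref{subsec:theory} give the procedure and its theory, and
Section~\ref{subsec:examples} gives examples.

\subsection{A class of models with stationary noise}\label{subsec:model}

Let $Z=(Z_t:t\in\ZZ)$ be a real-valued, strictly stationary process with
unknown law $P$. We observe labeled null data $\mathbf U$ and test data
$\mathbf X$ given by
\begin{equation}\label{eq:model}
\mathbf U=(Z_{1-n},\dots,Z_0),\qquad X_i=\phi(Z_i,\xi_i),\quad 1\le i\le m.
\end{equation}
The signal $\xi_i$ lies in $\Xi=\RR\cup\{\star\}$, where $\star$ is an isolated
point that marks a null site: $\phi(z,\star)=z$. For real $x$ we consider two
mechanisms, and the analyst knows which one applies:
\[
\text{shift: }\ \phi(z,x)=z+x;\qquad\qquad
\text{replacement: }\ \phi(z,x)=x .
\]
The vector $\pmb\xi=(\xi_1,\dots,\xi_m)$ is fixed and arbitrary. Random signals
that are independent of $Z$ are covered by conditioning. Labeled data that
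follow the test data are covered by reversing time. Replacement with i.i.d.\
noise gives the structured model of \citet{ZS23}, and their experiment with
autoregressive noise is a shift model.

\subsection{Problem formulation and the oracle}\label{subsec:goals}

Put $\theta_i=\II\{\xi_i\ne\star\}$ and $\mathcal H_0=\{i:\theta_i=0\}$. For a
rejection set $\cR$, the false discovery proportion, the FDR and the average
power are
\[
\mathrm{FDP}=\frac{|\cR\cap\mathcal H_0|}{|\cR|\vee1},\qquad
\mathrm{FDR}=\EE(\mathrm{FDP}),\qquad
\mathrm{AP}=\frac{\EE|\cR\setminus\mathcal H_0|}{(m-|\mathcal H_0|)\vee1}.
\]
Fix $\alpha\in(0,1)$. A possibly randomized procedure is \emph{valid} if
$\mathrm{FDR}\le\alpha$ for every stationary $P$ and every $\pmb\xi\in\Xi^m$.

To study power we let $m\to\infty$. We say that $\pmb\xi^{(m)}\in\Xi^m$
\emph{has limit} $\nu$, a stationary law on $\Xi^\ZZ$, if for each $r$ the
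empirical law of the windows $(\xi_{i-r},\dots,\xi_{i+r})$, $r<i\le m-r$,
converges weakly to the corresponding marginal of $\nu$. This holds almost
surely when the signals are drawn from an ergodic $\nu$. It also holds for many
inhomogeneous patterns, in which case $\nu$ need not be ergodic. We assume that
$\pi=\nu(\xi_0\neq\star)>0$.

Let $\PP_\nu$ denote the law $\nu\otimes P$ of $(\xi,Z)$, and write
$X=(\phi(Z_t,\xi_t):t\in\ZZ)$ for the doubly infinite data sequence. The
\emph{oracle power} is
\begin{equation}\label{eq:oracle}
\Psi(\nu,P)=\sup\bigl\{\PP_\nu(X\in B\mid\theta_0=1):\
\PP_\nu(\theta_0=0,X\in B)<\alpha\,\PP_\nu(X\in B)\bigr\},
\end{equation}
where $B$ ranges over Borel subsets of $\RR^\ZZ$ and $\sup\emptyset=0$. If
$\mathrm{LIS}=\PP_\nu(\theta_0=0\mid X)$ has a continuous distribution, the
Neyman--Pearson lemma shows that $\Psi$ is the power of the rule
$\{\mathrm{LIS}\le t\}$, with $t$ as large as possible subject to a marginal
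FDR of at most $\alpha$. This is the oracle of \citet{SC09}. Here it exploits
the dependence in the noise as well as that in the signals.

We call $(\nu,P)$ \emph{identifiable} if no other explanation of the data
contains more nulls. Precisely, whenever a law $\nu'$ on $\Xi^\ZZ$, stationary
or not, gives $X$ the same distribution as $\nu$ does, we require
\begin{equation}\label{eq:ident}
\PP_{\nu'}(\theta_0=0,X\in B)\le\PP_\nu(\theta_0=0,X\in B)
\quad\text{for all Borel }B .
\end{equation}

\begin{prop}\label{prop:ident}
The pair $(\nu,P)$ is identifiable in each of the following cases.
\begin{enumerate}[(a)]
\item The mechanism is a shift, $P$ is arbitrary, $\nu(\xi_0=0)=0$, and
$\EE_\nu(e^{\epsilon|\xi_0|}\mid\theta_0=1)<\infty$ for some $\epsilon>0$.
\item The mechanism is replacement and the noise is i.i.d.\ with law $F_0$.
Given the states, whose stationary law is arbitrary, the non-null values are
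i.i.d.\ with a law $F_1$ that is \emph{pure}:
$\inf\{F_1(A)/F_0(A):F_0(A)>0\}=0$.
\end{enumerate}
\end{prop}

\subsection{The GLP procedure}\label{subsec:method}

The procedure has one integer parameter, the resolution $k$. Cut $[-k,k)$ into
half-open intervals of length $1/k$ and add the two remaining half-lines. This
partitions $\RR$, and adding $\{\star\}$ partitions $\Xi$. A \emph{cell} is a
product of $2k+1$ sets from one of these partitions. Define
\begin{equation}\label{eq:par}
M=(2k^2+3)^{2k+1},\qquad b=\lceil m/k\rceil,\qquad \eta=\frac1{10k^3M^2}.
\end{equation}
There are at most $M$ cells of each kind. Let $C_t$ be the cell containing
$(Z_{t-k},\dots,Z_{t+k})$. For $i$ in $I=\{k+1,\dots,m-k\}$, let $A_i$ and
$O_i$ be the cells containing the windows of radius $k$ around $i$ in $\pmb\xi$
and in $\mathbf X$. Only hypotheses in $I$ can be rejected.

\medskip\noindent\textbf{The gate.}
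We raise an alarm at time $t$, and set $D_t=1$, if
\begin{equation}\label{eq:alarm}
\max_c\ \max_{\zeta}\
\Bigl|\frac1{3b}\sum_{s=t-3b+1}^{t}\II\{C_s=c\}\,\zeta^s\Bigr|>\eta ,
\end{equation}
where $c$ ranges over noise cells and $\zeta$ over the $(3b)$-th roots of unity
other than $1$. Otherwise $D_t=0$. The labeled data determine $D_t$ for
$-n+k+3b\le t\le-k$. The gate is \emph{open} if all these values are zero. Put
\begin{equation}\label{eq:p}
n'=n-2k-3b+1,\qquad m'=(k+1)b,\qquad p=\frac{m'}{n'+m'} .
\end{equation}
Thus $n'$ alarm indicators are observed, and the next $m'$ cover the test
period.

\medskip\noindent\textbf{The decompositions.}
Let $\hat P(c)$ be the frequency of $c$ among the $C_t$ with $t$ in the
reference block $I_0=\{-k-b+1,\dots,-k\}$. Let $I_y=\{i\in I:O_i=y\}$. A signal
cell $a$, a noise cell $c$ and a data cell $y$ are \emph{compatible} if $\phi$,
applied coordinatewise, maps some point of $c\times a$ into $y$. Let $\cN$ be
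the polytope of nonnegative real tables $N(a,c,y)$ that vanish on incompatible
triples and satisfy
\begin{equation}\label{eq:polytope}
\sum_{a,c}N(a,c,y)=|I_y|\ \text{ for all }y,\qquad
\sum_{a,c}\bigl|N(a,c)-N(a)\hat P(c)\bigr|\le\frac mk .
\end{equation}
Omitted arguments are summed over. The first constraint says that the table
reproduces the test data. The second says that signal and noise are nearly
independent in the table, and that the noise resembles the reference block.

\medskip\noindent\textbf{The error bound.}
Let $v_N(y)$ be the sum of $N(a,c,y)$ over all $c$ and over those $a$ whose
central factor is $\{\star\}$. For $\cR\subset I$ define
\begin{equation}\label{eq:Vbar}
\bar V(\cR)=\max_{N\in\cN}\ \sum_y\min\{|\cR\cap I_y|,\ v_N(y)\}.
\end{equation}
This is a linear program whose size depends only on $k$.

\begin{algorithm}[ht]
\caption{The GLP procedure}\label{alg:glp}
\begin{algorithmic}[1]
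\REQUIRE Labeled data $\mathbf U$, test data $\mathbf X$, mechanism $\phi$,
level $\alpha$, resolution $k$.
\ENSURE A rejection set.
\STATE Return $\emptyset$ unless $k>1/\alpha$, $m>2k$ and $n'\ge1$.
\STATE Return $\emptyset$ if the gate is closed or $\cN$ is empty.
\STATE Choose any $\cR\subset I$ with $\bar V(\cR)\le(\alpha-1/k)|\cR|$. The
\emph{default} choice maximizes $|\cR|-\bar V(\cR)$ over the unions of sets
$I_y$ that satisfy this constraint.
\STATE Return $\cR$ with probability $\lambda=\min\{1,\alpha/(p+1/k)\}$,
independently of everything else. Otherwise return $\emptyset$.
\end{algorithmic}
\end{algorithm}

The choice in Step 3 may use all the data. For example, one may threshold the
scores of any working model, and no masking is needed. The randomization in
Step 4 deals with a shortage of labeled data. If
$n/m\to\kappa>(1-\alpha)/\alpha$, then $\lambda=1$ once $k$ and $m/k$ are large.

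\subsection{Theory}\label{subsec:theory}

Validity follows from two properties, one for each obstacle in
Section~\ref{subsec:obstacles}.

\begin{property}[Recurrence]\label{pr:kac}
Consider any stationary binary sequence and positive integers $n',m'$. Let $G$
be the event that $n'$ given consecutive terms vanish, and $H$ the event that
the next $m'$ terms vanish. Then
\[
\PP(G\cap H^c)\le\frac{m'}{n'+m'}\,\{1-\PP(G\cap H)\}.
\]
\end{property}

For GLP, $G$ is the event that the gate is open and
$H=\{D_t=0\text{ for }-k<t\le m'-k\}$. The unobserved \emph{true table} is
$N^*(a,c,y)=|\{i\in I:A_i=a,\ C_i=c,\ O_i=y\}|$.

\begin{property}[Decoupling of signal and noise]\label{pr:decouple}
Under the conditions in Step 1, $\PP(H\cap\{N^*\notin\cN\})\le1/k$ for every
stationary $P$ and every $\pmb\xi$.
\end{property}

\begin{thm}\label{thm:fdr}
In Model \eqref{eq:model}, Algorithm~\ref{alg:glp} has $\mathrm{FDR}\le\alpha$
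for all $m,n,k$, every stationary $P$, every $\pmb\xi\in\Xi^m$, and every way of
making the choice in Step 3.
\end{thm}

For power, the gate has to open. Let $\mix(h)$ be the supremum of
$|\PP(E\cap E')-\PP(E)\PP(E')|$ over $E\in\sigma(Z_t:t\le0)$ and
$E'\in\sigma(Z_t:t\ge h)$. We call $P$ \emph{logarithmically mixing} if
$\mix(h)=O((\log h)^{-\gamma})$ for some $\gamma>0$. We also use the weaker
notion of \emph{weak mixing} from ergodic theory, which involves no rate: for
any two events, the absolute covariance between the first and the $h$-step
shift of the second tends to zero in Ces\`aro mean.

\begin{thm}\label{thm:power}
Suppose that $n/m\to\kappa\in(0,\infty)$, that $\pmb\xi^{(m)}$ has limit $\nu$
with $\pi>0$, and that $(\nu,P)$ is identifiable. Let $\mathrm{AP}_{k,m}$ be the
power of Algorithm~\ref{alg:glp} with the default choice.
\begin{enumerate}[(a)]
\item If $P$ is weakly mixing, then
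\[
\liminf_{k\to\infty}\ \liminf_{m\to\infty}\ \mathrm{AP}_{k,m}
\ \ge\ \min\{1,\alpha(1+\kappa)\}\,\Psi(\nu,P).
\]
\item If $P$ is logarithmically mixing and
$k_m=\lfloor(\log\log m)^{1/2}\rfloor$, then the same lower bound holds for
$\liminf_m\mathrm{AP}_{k_m,m}$.
\end{enumerate}
\end{thm}

Part (b) concerns a single sequence of procedures that uses no knowledge of
$\nu$, $P$ or $\gamma$. The next theorem shows that the factor
$\alpha(1+\kappa)$ cannot be improved, even when the actual noise is i.i.d.\ and
the signals are arbitrarily strong.

\begin{thm}\label{thm:lower}
Fix a law $F_0$, a real number $x$ and an integer $1\le\ell\le m$. For
$0\le s\le m-\ell$, let $\PP_s$ be the law of the data when the noise is i.i.d.\
$F_0$, $\xi_i=x$ for $s<i\le s+\ell$, and $\xi_i=\star$ elsewhere. Every valid
procedure satisfies
\[
\frac1{m-\ell+1}\sum_{s=0}^{m-\ell}\PP_s(\cR\ne\emptyset)
\le\alpha\,\frac{n+m+1}{m-\ell+1}.
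\]
This remains true if FDR control is required only under the global null, and
only for stationary HMM noise with a finite, irreducible and aperiodic hidden
chain.
\end{thm}

Thus it would not help to assume geometric mixing with unknown constants. To
combine the two theorems, fix the mechanism. Let $\mathcal P$ be the class of
problems $(P,(\pmb\xi^{(m)}))$ in which $P$ is logarithmically mixing and
$\pmb\xi^{(m)}$ has a limit $\nu$ such that $\pi>0$, $\Psi(\nu,P)>0$, and the
relevant case of Proposition~\ref{prop:ident} holds.

\begin{cor}\label{cor:minimax}
If $n/m\to\kappa\in(0,\infty)$, then for either mechanism
\[
\max_{\text{\rm sequences of valid procedures}}\ \inf_{\mathcal P}\
\liminf_{m\to\infty}\frac{\mathrm{AP}}{\Psi(\nu,P)}
=\min\{1,\alpha(1+\kappa)\}.
\]
In particular, a valid procedure can attain the oracle power throughout
$\mathcal P$ if and only if $\kappa\ge(1-\alpha)/\alpha$.
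\end{cor}

The hardest problems in the proof have their signals in one interval of unknown
location. We make no claim about the threshold for the smaller class in which
$\nu$ is ergodic.

\subsection{Examples and practical limitations}\label{subsec:examples}

\noindent\textbf{Example 1. Hidden Markov signals in independent noise.}
Let the states form a stationary irreducible Markov chain, with
$F_0=\mathrm N(0,1)$ and $F_1=\mathrm N(\mu,1)$, $\mu\ne0$. Then $F_1$ is pure.
For $\kappa\ge(1-\alpha)/\alpha$, GLP with the replacement mechanism
asymptotically has the power of the oracle LIS rule. Its FDR guarantee survives
if the states, the alternatives and the noise all depart from this model,
provided that the noise is stationary and independent of the signals.\qed

\medskip\noindent\textbf{Example 2. Shifts in autoregressive noise.}
Let $X_i=\mu\theta_i+Z_i$, with states as in Example 1 and with $Z$ the sum of
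a stationary Gaussian AR(1) process and independent Gaussian white noise. This
is the model of \citet[Section E.5]{ZS23}. The noise is geometrically mixing
and Proposition~\ref{prop:ident}(a) applies. For $\kappa\ge(1-\alpha)/\alpha$,
GLP therefore matches an oracle that knows the noise covariance, $\mu$ and the
transition matrix. Their experiment has $n=2m$ and $\alpha=0.05$. By
Corollary~\ref{cor:minimax}, no valid procedure in that design can guarantee
more than $15\%$ of the oracle power over $\mathcal P$.\qed

\medskip
The constants in \eqref{eq:par} were chosen to keep the proofs short. With
them, the gate opens only at extremely large sample sizes.
Algorithm~\ref{alg:glp} establishes what is attainable, and is not proposed for
routine use in its present form.

\section{Extensions and Connections to Existing Works}\label{sec:further}

We first give a simpler procedure for sparse signals
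(Section~\ref{subsec:sparse}). We then examine the sampling design
(Section~\ref{subsec:design}) and related methods
(Section~\ref{subsec:related}).

\subsection{Sparse signals and a gated BH procedure}\label{subsec:sparse}

Theorem~\ref{thm:power} says nothing when there are $o(m)$ signals. For
threshold rules, Property~\ref{pr:kac} gives a direct solution. Let
$K=\lceil1/\alpha\rceil$, suppose that $n\ge Km$, and fix $\epsilon\in(0,1]$ and
$c_0>0$. Define
\[
W_j(x)=\sum_{t=(j-1)m+1}^{jm}\II\{Z_t\ge x\},\qquad
R(x)=\sum_{i=1}^m\II\{X_i\ge x\}.
\]
The functions $W_{1-K},\dots,W_0$ are observed.

\begin{algorithm}[ht]
\caption{The gated BH procedure}\label{alg:bh}
\begin{algorithmic}[1]
\REQUIRE Labeled data $\mathbf U$, test data $\mathbf X$, level $\alpha$,
tolerances $\epsilon$ and $c_0$.
\ENSURE A rejection set.
\STATE Return $\emptyset$ if $W_j(x)>(1+\epsilon)W_{j-1}(x)+c_0$ for some $x$
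and some $2-K\le j\le0$.
\STATE Return the largest set $\{i:X_i\ge x\}$ for which
$(1+\epsilon)W_0(x)+c_0\le\alpha R(x)$, or $\emptyset$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:sparse}
Suppose that $Z$ is stationary, $n\ge Km$, and $X_i=Z_i$ for
$i\in\mathcal H_0$. The set $\mathcal H_0$ and the non-null values may depend on
$Z$ in any way.
\begin{enumerate}[(a)]
\item Algorithm~\ref{alg:bh} has $\mathrm{FDR}\le\alpha$.
\item Suppose also that $Z_0$ has a continuous distribution function $F$, and
that $\mathrm{Var}\,W_1(x)\le v\,\EE W_1(x)$ for all $x$. Let $\cR^*$ be the BH
rejection set at level $\alpha'=\alpha/(1+3\epsilon)$ for the oracle $p$-values
$1-F(X_i)$. With probability at least $1-5000Kv/(\epsilon^3c_0)$, either
$|\cR^*|<2c_0/(\epsilon\alpha')$ or Algorithm~\ref{alg:bh} rejects all of
$\cR^*$.
\end{enumerate}
\end{thm}

The bounds in (b) do not involve $m$. If $v$ is bounded and $|\cR^*|$ diverges
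in probability, however slowly, then suitable sequences $\epsilon\to0$ and
$c_0\to\infty$ recover the oracle BH discoveries at level $\alpha-o(1)$. For
Gaussian noise with autocorrelations $r_h$, the maximal correlation inequality
of \citet{Gebelein41} allows $v=\sum_{h\in\ZZ}|r_h|$. This covers Example 2.

\subsection{The role of the sampling design}\label{subsec:design}

The labeled data and the test data must come from the same record. Suppose
instead that they are independent runs of the noise process. Let $Q$ be the law
of $X$ under $\PP_\nu$, and consider the stationary noise law $(P+Q)/2$ with no
signals. With probability $1/4$ the labeled run comes from $P$ and the test run
from $Q$. A procedure that is valid in this design therefore makes a rejection
with probability at most $4\alpha$ when the signals are drawn from $\nu$,
whatever the value of $n$.

Within one record, stationarity can be created by randomization. Wrap any fixed
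sequence $z_1,\dots,z_T$ around a circle and start it at a uniform position.
The result is stationary. Hence, for fixed $\pmb\xi$, the FDR of either
algorithm, averaged over the $T-n-m+1$ placements that do not wrap, is at most
$\alpha T/(T-n-m+1)$. This statement makes no probabilistic assumption about
the noise.

\subsection{Comparison with related methods}\label{subsec:related}

The closest exact results that we know under stationarity alone are the shift
tests of \citet{Harris20} and \citet{YS24}. They test the single hypothesis that
two series are independent. \citet{Ryabko19} develops asymptotic inference for
stationary ergodic series from the frequencies of cells.

The ingredients of GLP have precedents. Property~\ref{pr:kac} rests on the
elementary argument behind the recurrence theorem of \citet{Kac47}. Maximizing
the number of false discoveries over plausible configurations is the principle
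of \citet{GW06} and \citet{GS11}. Optimizing over all signal distributions that
fit the data resembles the $F$-localization of \citet{IW22}. Competing with
sliding-window rules for a fixed signal sequence comes from universal denoising
\citep{Weissman05}, where the noise is memoryless and has a known law. Our
contributions are the use of recurrence to balance errors against abstentions,
the finite-sample decoupling in Property~\ref{pr:decouple}, and the resulting
exact relation between null data and attainable power.

GLP does not replace PLIS when exchangeability is credible. In that case PLIS
needs only $m$ calibration points and does not have a gate.
Theorem~\ref{thm:lower} shows that the larger labeled sample is the unavoidable
cost of assuming only stationarity.

\newpage
\begin{center}\bf\Large Supplementary Material\end{center}
\appendix
\numberwithin{equation}{section}

\noindent Section~\ref{ap:main} proves the results of Section~\ref{sec:main},
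and Section~\ref{ap:sparse} proves Theorem~\ref{thm:sparse}. Intervals of time
indices consist of integers.

\section{Proofs For Results in Section 2}\label{ap:main}

\subsection{Proof of Proposition \ref{prop:ident}}

(a) Let $\mu$ be the sequence $\xi$ with $\star$ replaced by $0$, so that
$X=Z+\mu$. Let $T$ be a linear combination of finitely many coordinates. Under
both $\PP_\nu$ and $\PP_{\nu'}$, the characteristic function of $T(X)$ is the
product of those of $T(Z)$ and $T(\mu)$. The first factor does not vanish near
zero. Hence the two characteristic functions of $T(\mu)$ agree near zero.

Under $\nu$, stationarity and H\"older's inequality show that $T(\mu)$ has a
finite moment generating function near zero. Its characteristic function is
therefore infinitely differentiable, so $T(\mu)$ has the same moments under
$\nu'$, and these moments determine its law. By the Cram\'er--Wold theorem,
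$\mu$ has the same law under $\nu$ and $\nu'$, and so does $(\mu,X)$ under
$\PP_\nu$ and $\PP_{\nu'}$. Since $\nu(\xi_0=0)=0$,
\[
\PP_{\nu'}(\theta_0=0,X\in B)\le\PP_{\nu'}(\mu_0=0,X\in B)
=\PP_\nu(\mu_0=0,X\in B)=\PP_\nu(\theta_0=0,X\in B).
\]

(b) Write $Y=(X_t:t\ne0)$. Define $w(E)=\PP_\nu(\theta_0=0,Y\in E)$, and define
$w'$ in the same way from $\nu'$. Under either law, $Z_0$ is independent of
$(\xi,Y)$. On $\{\theta_0=0\}$, the distribution of $(X_0,Y)$ is therefore
$F_0\otimes w$ under $\PP_\nu$ and $F_0\otimes w'$ under $\PP_{\nu'}$. Since $X$
has the same law in both cases,
\[
F_0(A)\,w'(E)\le\PP_\nu(X_0\in A,Y\in E)\le F_0(A)\,w(E)+F_1(A).
\]
Divide by $F_0(A)$ and take the infimum over $A$. Purity gives $w'\le w$, which
implies \eqref{eq:ident}.\qed

\subsection{Proof of Property \ref{pr:kac}}

Call the sequence $(D_t)$, and index it so that $G=\{D_1=\dots=D_{n'}=0\}$. Let
$d_j=\PP(D_1=\dots=D_{j-1}=0,\ D_j=1)$. By stationarity,
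\[
d_{j+1}=\PP(D_0=\dots=D_{j-1}=0,\ D_j=1)\le d_j .
\]
Now $1-\PP(G\cap H)$ is the sum of $d_1,\dots,d_{n'+m'}$, and $\PP(G\cap H^c)$
is the sum of the last $m'$ of these terms. They are the smallest ones, and the
claim follows.\qed

\subsection{Proof of Property \ref{pr:decouple}}

The following lemma controls any fixed contrast over two adjacent blocks.

\begin{lemma}\label{lem:contrast}
Let $g_1,\dots,g_{2b}\in[-1,1]$ be constants with sum zero. For a noise cell
$c$, put $S(s)=\sum_{i=1}^{2b}g_i\II\{C_{s+i}=c\}$. Let $E_s$ be the event that
$D_t=0$ for all $s+2b\le t<s+3b$. Then $\EE\{|S(s)|\,\II(E_s)\}\le5b\eta$ for
every $s\in\ZZ$.
\end{lemma}

\begin{proof}
Regard $f_t=\II\{C_t=c\}$, $1\le t\le3b$, and $g$, padded with zeros, as
functions on the integers modulo $3b$. For $1\le u\le b$, their cyclic
cross-correlation at lag $u$ equals $S(u)$, because no index wraps around. On
$\{D_{3b}=0\}$, the discrete Fourier transform of $f$ has modulus at most
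$3b\eta$ at every nonzero frequency. The transform of $g$ vanishes at frequency
zero. On this event, Parseval's identity gives
\[
\sum_{u=1}^bS(u)^2\le(3b\eta)^2\sum_ig_i^2\le18b^3\eta^2 ,
\]
and hence $b^{-1}\sum_{u=1}^b|S(u)|\le5b\eta$. By stationarity, for each
$1\le u\le b$,
\[
\EE\bigl[|S(u)|\,\II\{D_{3b}=0\}\bigr]
=\EE\bigl[|S(s)|\,\II\{D_{s+3b-u}=0\}\bigr]\ge\EE\{|S(s)|\,\II(E_s)\}.
\]
Averaging over $u$ completes the proof.
\end{proof}

The true table is supported on compatible triples and satisfies the first
constraint in \eqref{eq:polytope}. It remains to check the second. For
$0\le j\le k$, let $J_j=(-k+(j-1)b,\,-k+jb]$, and let $\hat P_j$ be the
empirical law of $C_t$ over $J_j$. Then $J_0=I_0$ and $\hat P_0=\hat P$. The
blocks $J_1,\dots,J_k$ cover $I$ because $kb\ge m$.

Fix cells $a$ and $c$. The sets $T_j=\{i\in I\cap J_j:A_i=a\}$ are nonrandom,
and $|T_j|\le b$. We have
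\begin{align*}
N^*(a,c)-N^*(a)\hat P(c)
={}&\sum_{j=1}^k\Bigl[\sum_{i\in T_j}\II\{C_i=c\}-|T_j|\hat P_{j-1}(c)\Bigr]\\
&+\sum_{j=1}^k\sum_{l=1}^{j-1}
\Bigl[|T_j|\{\hat P_l(c)-\hat P_{l-1}(c)\}\Bigr].
\end{align*}
There are $k(k+1)/2\le k^2$ square brackets. Each is a contrast as in
Lemma~\ref{lem:contrast} on a pair $J_{l-1}\cup J_l$ with $1\le l\le k$. For
that pair, $s=-k+(l-2)b$, and $E_s$ concerns the times
$-k+lb\le t<-k+(l+1)b$. Thus $H\subset E_s$. Summing over at most $M^2$ pairs of
cells and using $b\le2m/k$, we obtain
\[
\EE\Bigl[\II(H)\sum_{a,c}|N^*(a,c)-N^*(a)\hat P(c)|\Bigr]
\le5b\eta k^2M^2\le\frac m{k^2}.
\]
Markov's inequality at level $m/k$ proves the property.\qed

\subsection{Proof of Theorem \ref{thm:fdr}}

We may assume that the conditions in Step 1 hold. The number of nulls in $I_y$
is $v_{N^*}(y)$. Therefore
\begin{equation}\label{eq:simul}
N^*\in\cN\quad\Longrightarrow\quad
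|\cR\cap\mathcal H_0|\le\bar V(\cR)\ \text{ for all }\cR\subset I .
\end{equation}
Consider the set obtained before Step 4. Its FDP is zero on $G^c$ and at most
$\alpha-1/k$ on $G\cap H\cap\{N^*\in\cN\}$. Elsewhere it is at most one. The
sequence $(D_t)$ is stationary, so Properties~\ref{pr:kac} and
\ref{pr:decouple} both apply. With $q=\PP(G\cap H)$, the expected FDP is at most
\[
(\alpha-1/k)\,q+1/k+p\,(1-q)\le\max\{\alpha,\ p+1/k\}.
\]
Step 4 multiplies the expected FDP by $\lambda$, and the result is at most
$\alpha$.\qed

\subsection{Proof of Theorem \ref{thm:power}}

\subsubsection{The gate opens}

We use two published results. The uniform Wiener--Wintner theorem
\citep{Bourgain90,Assani03} states the following. If $P$ is weakly mixing and
$f_t$ is a bounded mean-zero function of $Z$ evaluated after a shift by $t$,
then
\begin{equation}\label{eq:ww}
Y_L=\sup_{|\zeta|=1}\Bigl|\frac1L\sum_{t=1}^Lf_t\zeta^t\Bigr|\to0
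\quad\text{almost surely as }L\to\infty .
\end{equation}
The inequality of \citet{Ibragimov62} states that
$|\mathrm{Cov}(V,V')|\le4\,\mix(h)$ whenever $|V|,|V'|\le1$, $V$ is a function
of $(Z_t:t\le0)$, and $V'$ is a function of $(Z_t:t\ge h)$. We set $\mix(h)=1$
for $h\le0$.

\begin{lemma}\label{lem:gate}
Suppose that $n/m\to\kappa\in(0,\infty)$. Then $\PP(G\cap H)\to1$ if $P$ is
weakly mixing and $k>3/\kappa$ is fixed. The same holds if $P$ is
logarithmically mixing and $k=k_m$.
\end{lemma}

\begin{proof}
For a noise cell $c$, put $f_t=\II\{C_t=c\}-\PP(C_0=c)$ and define $Y_L$ by
\eqref{eq:ww}, with $L=\lfloor\sqrt m\rfloor$. Centering does not change the
sums in \eqref{eq:alarm}. The alarms in $G\cap H$ involve the $C_t$ in an
interval of length $T=n'+m'+3b-1=O(m)$. Cut this interval into consecutive
pieces of length $L$ and a remainder. Any subinterval is a union of pieces and
at most $2L$ other points. Hence the maximum of $|\sum f_t\zeta^t|$ over all
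subintervals and all $\zeta$ has expectation at most $2L+T\,\EE Y_L$. By
Markov's inequality and a union bound,
\begin{equation}\label{eq:gate}
1-\PP(G\cap H)\le\frac{M\,(2L+T\max_c\EE Y_L)}{3b\eta}
=O\Bigl(k^4M^3\bigl\{m^{-1/2}+\max_c\EE Y_L\bigr\}\Bigr).
\end{equation}
For fixed $k$ this tends to zero by \eqref{eq:ww} and bounded convergence.

For the second case, put $\Gamma_h=\sum_{t=1}^{L-h}f_tf_{t+h}$ and
$\rho=L^{-1}\sum_{h=0}^{L-1}\mix(h-2k)$. For $t\le s$, separate $f_t$ from the
other three factors to get
\[
|\EE f_tf_{t+h}f_sf_{s+h}|\le4\,\mix(\min\{h,s-t\}-2k)
\le4\,\mix(h-2k)+4\,\mix(s-t-2k).
\]
It follows that $L^{-1}\sum_{h=0}^{L-1}\EE\Gamma_h^2\le12L^2\rho$. Expanding the
square in \eqref{eq:ww} gives $L^2Y_L^2\le2\sum_{h=0}^{L-1}|\Gamma_h|$. By the
Cauchy--Schwarz inequality, $\EE Y_L^2\le2\sqrt{12\rho}$. Under logarithmic
mixing $\rho=O((\log m)^{-\gamma})$, so $\EE Y_L=O((\log m)^{-\gamma/4})$
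uniformly in $c$. Finally, $\log(k^4M^3)=O(k_m\log k_m)=o(\log\log m)$. Thus
\eqref{eq:gate} tends to zero.
\end{proof}

\subsubsection{Limits of nearly independent tables}

For random windows whose radii tend to infinity, $\Rightarrow$ denotes weak
convergence of every fixed finite set of coordinates. We use the following
observation several times.
\begin{quote}
($*$) Let $k\to\infty$. If two sequences of random windows can be coupled to lie
in the same cell with probability tending to one, and one of them converges,
then the other has the same limit.
\end{quote}
Indeed, by tightness, a fixed coordinate of the convergent sequence lies in
$\{\star\}\cup[-k,k)$ with probability tending to one. If the cells agree, the
two coordinates then both equal $\star$ or differ by at most $1/k$.

A \emph{reference window} is the window of $Z$ of radius $k$ around a uniformly
chosen point of $I_0$, with the realization of $Z$ held fixed.

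\begin{lemma}\label{lem:product}
Let $k\to\infty$, and suppose that the reference windows converge to $P$. Let
$(\xi',Z')$ be random windows of radius $k$ whose cell probabilities satisfy
$\sum_{a,c}|q(a,c)-q(a)\hat P(c)|\to0$. Then $Z'\Rightarrow P$. If also
$\xi'\Rightarrow\nu'$, then $(\xi',Z')\Rightarrow\nu'\otimes P$.
\end{lemma}

\begin{proof}
Pair a copy of $\xi'$ with an independent reference window. This pair has cell
probabilities $q(a)\hat P(c)$. It can therefore be coupled with $(\xi',Z')$ so
that both cells agree with probability tending to one. Apply ($*$).
\end{proof}

\subsubsection{The error bound is asymptotically exact}

\begin{lemma}\label{lem:power}
Assume the hypotheses on $\kappa$, $\pmb\xi^{(m)}$ and identifiability in
Theorem~\ref{thm:power}, and let $P$ be ergodic. Along any sequence of pairs
$(k,m)$ with $k\to\infty$, $m/k\to\infty$ and $\PP(G\cap H)\to1$,
\[
\liminf\mathrm{AP}_{k,m}\ge\min\{1,\alpha(1+\kappa)\}\,\Psi(\nu,P).
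\]
\end{lemma}

\begin{proof}
\emph{Step 1: reductions.} We may assume that $\Psi>0$. The sets
$\{(X_{-r},\dots,X_r)\in B\}$, where $B\subset\RR^{2r+1}$ has a boundary of
probability zero under $\PP_\nu$, form an algebra that generates the Borel
$\sigma$-field. They approximate every Borel set in probability. The constraint
in \eqref{eq:oracle} is strict, so the supremum can be restricted to these
sets. Fix one that satisfies the constraint, write it as $\{X\in B\}$, and put
\[
u=\PP_\nu(X\in B),\qquad u_0=\PP_\nu(\theta_0=0,X\in B)<\alpha u .
\]

Pass to a subsequence along which $\mathrm{AP}_{k,m}$ tends to its lower limit.
By Property~\ref{pr:decouple}, $\PP(G\cap\{N^*\in\cN\})\to1$. Since
$b\to\infty$, stationarity and the ergodic theorem show that the law of the
reference window converges weakly to $P$ in probability. Along a further
subsequence, the following therefore hold almost surely: the gate is eventually
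open, $N^*\in\cN$ eventually, and the reference windows converge to $P$. Fix
such a realization of $Z$.

\emph{Step 2: the observed windows.} Apply Lemma~\ref{lem:product} to the true
signal and noise windows around a uniform point of $I$. Their cell
probabilities are $N^*(a,c)/|I|$, and the signal windows converge to $\nu$
because $k/m\to0$. Since $\phi$ is continuous, the observed windows converge to
the law of $X$ under $\PP_\nu$.

Let $\cR_B$ be the union of the sets $I_y$ for which the projection of $y$ onto
the central $2r+1$ coordinates is contained in $B$. For each $\delta>0$ and all
large $k$, this includes every site in $I$ whose central window lies in the
open set $\{x:\|x\|_\infty<1/\delta,\ \mathrm{dist}(x,B^c)>\delta\}$. Apply the
portmanteau theorem and let $\delta\downarrow0$ to obtain
\begin{equation}\label{eq:R}
\liminf|\cR_B|/m\ge u .
\end{equation}

\emph{Step 3: the least favorable table.} We claim that
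\begin{equation}\label{eq:V}
\limsup\bar V(\cR_B)/m\le u_0 .
\end{equation}
Work along a subsequence that attains the upper limit, and let $N\in\cN$ attain
the maximum in \eqref{eq:Vbar}. For each compatible triple $(a,c,y)$, choose a
point of $c\times a$ that $\phi$ maps into $y$. Draw a triple with
probabilities $N/|I|$, let $(Z',\xi')$ be its chosen point, and put
$X'=\phi(Z',\xi')$.

By the first constraint in \eqref{eq:polytope}, $X'$ has the same cell
probabilities as the observed windows. By ($*$), it converges to the law of $X$
under $\PP_\nu$. By the second constraint and Lemma~\ref{lem:product},
$Z'\Rightarrow P$. Each coordinate $\xi'_t$ equals $\star$, $X'_t$ or
$X'_t-Z'_t$, and so is tight. Along a further subsequence, $\xi'\Rightarrow\nu'$
for some law $\nu'$ on $\Xi^\ZZ$. Lemma~\ref{lem:product} now gives
$(\xi',Z')\Rightarrow\nu'\otimes P$. Hence $X$ has the same law under
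$\PP_{\nu'}$ as under $\PP_\nu$.

By the definition of $\cR_B$, the ratio $\bar V(\cR_B)/|I|$ is at most the
probability that $\xi'_0=\star$ and the central window of $X'$ lies in the
closure $\bar B$. This event is closed. The portmanteau theorem and
\eqref{eq:ident} give
\[
\limsup\frac{\bar V(\cR_B)}{m}\le\PP_{\nu'}(\theta_0=0,X\in\bar B)
\le\PP_\nu(\theta_0=0,X\in\bar B)=u_0 ,
\]
which proves \eqref{eq:V}.

\emph{Step 4: conclusion.} Since $u_0<\alpha u$, \eqref{eq:R} and \eqref{eq:V}
show that $\cR_B$ eventually satisfies the constraint in Step 3 of the
algorithm. By \eqref{eq:simul}, the default choice $\cR$ then satisfies
\[
|\cR\setminus\mathcal H_0|\ge|\cR|-\bar V(\cR)
\ge|\cR_B|-\bar V(\cR_B)\ge m\{u-u_0-o(1)\}.
\]
The number of signals is $m\{\pi+o(1)\}$. Moreover $p\to1/(1+\kappa)$, so
$\lambda\to\min\{1,\alpha(1+\kappa)\}$. Fatou's lemma yields
\[
\liminf\mathrm{AP}_{k,m}\ge
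\min\{1,\alpha(1+\kappa)\}\,\PP_\nu(X\in B\mid\theta_0=1).
\]
Take the supremum over $B$.
\end{proof}

Both mixing conditions imply ergodicity. Part (b) of Theorem~\ref{thm:power}
follows from Lemmas~\ref{lem:gate} and \ref{lem:power}. Suppose that part (a)
fails. Then there are $\delta>0$ and $k_j\to\infty$ such that, for each $j$,
$\mathrm{AP}_{k_j,m}$ falls below the claimed bound by at least $\delta$ for
infinitely many $m$. By Lemma~\ref{lem:gate}, for large $j$ we can choose such
an $m_j\ge k_j^2$ with $\PP(G\cap H)\ge1-1/j$. This contradicts
Lemma~\ref{lem:power}.\qed

\subsection{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}}

Take a stationary renewal process on $\ZZ$ whose gaps equal $n+m$ or $n+m+1$,
each with probability $1/2$. Let $(Z^0_t)$ be i.i.d.\ $F_0$ and independent of
it. Put $Z_t=\phi(Z^0_t,x)$ if $t$ is one of the $\ell$ times that follow a
renewal, and $Z_t=Z^0_t$ otherwise. This is a stationary HMM. Its hidden chain,
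the time since the most recent earlier renewal, is finite, irreducible and
aperiodic. Use $Z$ as the noise and let every hypothesis be null. The FDR then
equals $\PP(\cR\ne\emptyset)$.

For $0\le s\le m-\ell$, a renewal occurs at $s$ with probability
$1/(n+m+1/2)$, and these events are disjoint. Given a renewal at $s$, the
previous burst ends by time $s-n-m+\ell\le-n$, and the next one starts after
time $m$. The conditional law of $(\mathbf U,\mathbf X)$ is therefore $\PP_s$.
Hence
\[
\alpha\ge\PP(\cR\ne\emptyset)\ge
\frac1{n+m+1/2}\sum_{s=0}^{m-\ell}\PP_s(\cR\ne\emptyset),
\]
which proves Theorem~\ref{thm:lower}.

For the corollary, Theorems~\ref{thm:fdr} and \ref{thm:power}(b), together with
Proposition~\ref{prop:ident}, show that GLP achieves at least the stated value.
Conversely, fix a sequence of valid procedures and $\delta\in(0,1)$. Let $F_0$
be uniform on $[0,1]$, $x=2$ and $\ell=\lceil\delta m\rceil$. For each $m$,
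choose the position $s$ that minimizes $\PP_s(\cR\ne\emptyset)$. Whatever these
positions are, the signal vectors have the limit $\nu$ that puts mass $\delta$
on the constant sequence $2$ and mass $1-\delta$ on the constant sequence
$\star$. The relevant case of Proposition~\ref{prop:ident} holds for either
mechanism, and the set $\{X_0\ge2\}$ shows that $\Psi=1$. So the problem belongs
to $\mathcal P$. Since $\mathrm{AP}\le\PP_s(\cR\ne\emptyset)$,
Theorem~\ref{thm:lower} gives
\[
\limsup_m\mathrm{AP}\le\min\{1,\ \alpha(1+\kappa)/(1-\delta)\}.
\]
Let $\delta\downarrow0$.\qed

\section{Proofs For Results in Section 3}\label{ap:sparse}

\subsection{Proof of Theorem \ref{thm:sparse}(a)}

Let $D_j=1$ if $W_j(x)>(1+\epsilon)W_{j-1}(x)+c_0$ for some $x$, and $D_j=0$
otherwise. This sequence is stationary. Put $G=\{D_{2-K}=\dots=D_0=0\}$ and
$H=\{D_1=0\}$. Nothing is rejected on $G^c$. On $G\cap H$, the number of false
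discoveries at the selected threshold $x$ is at most
\[
W_1(x)\le(1+\epsilon)W_0(x)+c_0\le\alpha R(x).
\]
Property~\ref{pr:kac}, with $n'=K-1$ and $m'=1$, now gives
\[
\mathrm{FDR}\le\alpha\,\PP(G\cap H)+K^{-1}\{1-\PP(G\cap H)\}\le\alpha .
\]
This proves part (a).\qed

\subsection{Proof of Theorem \ref{thm:sparse}(b)}

Put $e(x)=m\{1-F(x)\}=\EE W_j(x)$. We first show that, with the stated
probability,
\begin{equation}\label{eq:band}
|W_j(x)-e(x)|\le\frac\epsilon3e(x)+\frac{c_0}3
\quad\text{for all $x$ and all }1-K\le j\le0 .
\end{equation}
This is trivial if $c_0/6\ge m$. Otherwise let $\delta=\epsilon/9$ and
$e_l=(c_0/6)(1+\delta)^l$ for $l\ge0$. For each $e_l<m$, choose $x_l$ with
$e(x_l)=e_l$. Complete the grid with the point $-\infty$, where $W_j=e=m$. By
Chebyshev's inequality, $|W_j(x_l)-e_l|\le\delta e_l$ for all these $j$ and $l$,
except with probability at most
\[
K\sum_{l\ge0}\frac v{\delta^2e_l}=\frac{6Kv(1+\delta)}{\delta^3c_0}
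\le\frac{5000Kv}{\epsilon^3c_0}.
\]
Between consecutive grid points, monotonicity then gives
$(1-2\delta)e(x)\le W_j(x)\le(1+\delta)^2e(x)$. For $x\ge x_0$, both $W_j(x)$
and $e(x)$ lie in $[0,c_0/3]$. This proves \eqref{eq:band}.

Suppose that \eqref{eq:band} holds. Since
$(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$, for $2-K\le j\le0$ we have
\[
W_j(x)\le(1+\epsilon)\{W_{j-1}(x)+c_0/3\}+c_0/3
\le(1+\epsilon)W_{j-1}(x)+c_0 .
\]
So the algorithm passes Step 1. Suppose also that
$|\cR^*|\ge2c_0/(\epsilon\alpha')$, and let $x=\min\{X_i:i\in\cR^*\}$. By the
definition of BH, $\cR^*=\{i:X_i\ge x\}$ and $e(x)\le\alpha'R(x)$. Therefore
\[
(1+\epsilon)W_0(x)+c_0\le(1+2\epsilon)\alpha'R(x)+2c_0
\le(1+3\epsilon)\alpha'R(x)=\alpha R(x).
\]
Step 2 thus returns a set that contains $\cR^*$.\qed

\end{document}
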